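# Best possible tests for removing candidate points in $D$-optimum design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test of Harman and Pronzato (2007) discards a point of $\mathcal X\subset\mathbb R^m$ when its variance under a design $\xi$ falls below a threshold determined by the maximum $m+\epsilon$ of the variance function. We replace this threshold by an explicit function of the $m$ largest variances, which is strictly larger unless these all coincide. No valid rule based on the values of the variance function, even on all of them, can discard a point above the new threshold. We then determine the best rule that uses $\xi$, $\epsilon$ and the coordinates of finitely many design points. A special case needs one inner product per point. On nondegenerate continuous design spaces it locates the support to within $O(\epsilon^{1/2})$, where the earlier test gives order $\epsilon^{1/4}$.

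## 1 Introduction

Consider a compact set $\mathcal X$ that spans $\mathbb R^m$, $m\ge2$. A finite $\mathcal X$ is regarded as a list, in which repetitions are allowed. A design is a finitely supported probability measure $\xi$ on $\mathcal X$, with information matrix $M(\xi)=\int xx^\top\,\xi(dx)$. We write $\xi\in\Xi^+$ when this matrix is nonsingular, and then put
$$
d(\xi,x,y)=x^\top M^{-1}(\xi)y,\qquad d(\xi,x)=d(\xi,x,x),\qquad \epsilon=\max_{x\in\mathcal X}d(\xi,x)-m\ge0 .
$$
The $D$-optimum designs $\xi^*$ are the maximizers of $\det M(\xi)$. They all have the same information matrix $M_*$ and are characterized as follows.

**Theorem 1** (Kiefer and Wolfowitz, 1960). *A design $\xi^*\in\Xi^+$ is $D$-optimum if and only if $d(\xi^*,x)\le m$ for all $x\in\mathcal X$.*

Since $d(\xi^*,\cdot)$ has mean $m$ under $\xi^*$, each support point $x_*$ of $\xi^*$ satisfies
$$
d(\xi^*,x_*)=m. \tag{1}
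$$
Sharpening results of Harman (2003) and Pronzato (2003), Harman and Pronzato (2007) deduced that $x$ supports no $D$-optimum design if, for some $\xi\in\Xi^+$,
$$
d(\xi,x)<h_m(\epsilon)=m\left[1+\frac\epsilon2-\frac{\sqrt{\epsilon(4+\epsilon-4/m)}}2\right]. \tag{2}
$$
They also proved that no larger function of $m$ and $\epsilon$ can replace $h_m$.

The test (2) is a standard way to accelerate algorithms for optimum designs and minimum-volume ellipsoids (Todd, 2016). It has been extended to information matrices of higher rank (Harman and Trnovská, 2009) and to Kiefer's $\phi_p$-criteria (Pronzato, 2013), and both extensions reduce to (2) in our setting. There are also rules for $E$-optimality (Harman and Rosa, 2019), for linear criteria (Pronzato and Sagnol, 2021; Sagnol and Pronzato, 2023) and for exact designs (Harman and Rosa, 2025). For the present problem, Harman and Rosa (2019) describe (2) as the best available rule, and we know of no later improvement.

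An algorithm that computes $\epsilon$ has usually computed all the variances. Section 2 gives the best threshold that can be obtained from them. Section 3 allows the covariances $d(\xi,x,y)$ as well, and shows that they improve the order of magnitude of the retained region.

## 2 A necessary condition based on variances

Fix $\xi\in\Xi^+$ and write $M=M(\xi)$. As in Harman and Pronzato (2007), let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $H=M^{-1/2}M_*M^{-1/2}$. The vectors $u=u(x)=H^{-1/2}M^{-1/2}x/\sqrt m$ satisfy
$$
u^\top u=\frac{d(\xi^*,x)}m,\qquad u^\top Hu=\frac{d(\xi,x)}m,\qquad m\int uu^\top\,\xi^*(dx)=I. \tag{3}
$$
With (1) and Theorem 1, this gives the three relations behind (2):
$$
d(\xi,x_*)\ge m\lambda_1,\qquad
\sum_j\frac1{\lambda_j}=\int d(\xi^*,x)\,\xi(dx)\le m,\qquad
\sum_j\lambda_j=\int d(\xi,x)\,\xi^*(dx)\le m+\epsilon. \tag{4}
$$
We shall strengthen the last one to a system of $m$ inequalities.

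Let $d_{(i)}$ be the least $t\geq 0$ such that fewer than $i$ points of $\mathcal X$ have $d(\xi,x)>t$. For finite $\mathcal X$ this is the $i$th largest variance. Put
$$
a_j=d_{(m+1-j)}/m,\qquad a=(a_1,\dots,a_m),\qquad A_k=a_1+\dots+a_k,
$$
so that $0<a_1\le\dots\le a_m=1+\epsilon/m$.

By (1) and (3), no weight of $\xi^*$ exceeds $1/m$, a classical fact (see Pukelsheim, 1993). Hence, for all $t\ge0$,
$$
m\,\xi^*\{x:d(\xi,x)>mt\}\le\#\{j:a_j>t\}.
$$
Let $H_s$ be obtained from $H$ by replacing each eigenvalue $\lambda_j$ by $\min(\lambda_j,s)$. Then $H_s\preceq H$ and $H_s\preceq sI$. Using (3), and then integrating the last display over $0\le t\le s$, we get
$$
\sum_j\min(\lambda_j,s)=m\int u^\top H_su\;\xi^*(dx)
\le m\int\min\Big\{\frac{d(\xi,x)}m,s\Big\}\,\xi^*(dx)\le\sum_j\min(a_j,s).
$$
For $s=\lambda_k$, the left side is $\lambda_1+\dots+\lambda_k+(m-k)s$ and the right side is at most $A_k+(m-k)s$. Therefore
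$$
\lambda_1+\dots+\lambda_k\le A_k,\qquad k=1,\dots,m. \tag{5}
$$
This is an analogue of Schur's inequalities between the eigenvalues and the diagonal of a symmetric matrix.

We now bound $\lambda_1$ from below. For $0<\lambda\le a_1$, let $L=L(\lambda)$ be the unique number $L\ge a_2$ such that
$$
\sum_{j=2}^m\max(L-a_j,0)=a_1-\lambda, \tag{6}
$$
and define
$$
b_j=\max(L,a_j)\quad(j=1,\dots,m),\qquad F(\lambda)=\frac1\lambda+\sum_{j=2}^m\frac1{b_j}.
$$
Note that $b_1=L$, and that $b_j=L$ whenever $b_j\ne a_j$. The function $F$ is continuous, tends to infinity at $0$, and has derivative $L^{-2}-\lambda^{-2}<0$ except at finitely many points. It is thus strictly decreasing.

By (5) we may take $\lambda=\lambda_1$. The convexity of $1/t$ and (6) give
$$
\sum_{j=2}^m\Big(\frac1{\lambda_j}-\frac1{b_j}\Big)\ge\sum_{j=2}^m\frac{b_j-\lambda_j}{b_j^2}
=\sum_{j=1}^m\frac{a_j-\lambda_j}{b_j^2}\ge0 .
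$$
The last step follows from (5) by summation by parts, because $b_j^{-2}$ is positive and nonincreasing in $j$. By (4), $F(a_1)\le F(\lambda_1)\le m$. Consequently $F(\lambda)=m$ has a unique solution $\lambda^*\in(0,a_1]$, and $\lambda_1\ge\lambda^*$.

To make $\lambda^*$ explicit, put
$$
B_k=m-\sum_{j>k}a_j^{-1},\qquad \nu_k=A_k-(k-1)a_k\qquad(k=2,\dots,m).
$$
By (6), $a_k\le L(\lambda^*)$ is equivalent to $\nu_k\ge\lambda^*$. Since $F$ decreases, this is equivalent to
$$
\nu_k>0\quad\text{and}\quad \frac1{\nu_k}+\frac{k-1}{a_k}\le B_k. \tag{7}
$$
Condition (7) holds for $k=2$, as $\nu_2=a_1$. For the largest $k$ satisfying it, we have
$$
\lambda^*+(k-1)L=A_k,\qquad \frac1{\lambda^*}+\frac{k-1}L=B_k.
$$
The convex function $1/\lambda+(k-1)^2/(A_k-\lambda)$ on $(0,A_k)$ is smallest at $A_k/k$, and $\lambda^*\le A_k/k$ because $\lambda^*\le L$. So $\lambda^*$ is the smaller root of the quadratic equation obtained by eliminating $L$. The first inequality in (4) now yields our main result.

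**Theorem 2.** *Let $\xi\in\Xi^+$, let $k$ be the largest index in $\{2,\dots,m\}$ that satisfies (7), and put $C_k=A_kB_k-k(k-2)$. No $D$-optimum design has a support point $x$ with*
$$
d(\xi,x)<h(a)=m\lambda^*=m\,\frac{C_k-\sqrt{C_k^2-4A_kB_k}}{2B_k}. \tag{8}
$$

To compare (8) with (2), let $m+\bar\epsilon=A_m$ be the mean of the $m$ largest variances. We have $\bar\epsilon\le\epsilon$, and $\bar\epsilon\ge0$ because $\sum_ja_j^{-1}=F(a_1)\le m$. At $\lambda=\lambda^*$, (6) gives $\lambda^*+b_2+\dots+b_m=m+\bar\epsilon$, so by the Cauchy–Schwarz inequality
$$
\frac1{\lambda^*}+\frac{(m-1)^2}{m+\bar\epsilon-\lambda^*}\le m .
$$
The smallest positive solution of this inequality is $h_m(\bar\epsilon)/m$, and it decreases strictly with $\bar\epsilon$. Thus
$$
h(a)\ge h_m(\bar\epsilon)\ge h_m(\epsilon),
$$
and $h(a)>h_m(\epsilon)$ unless $a_1=\dots=a_m$.

The difference can be large. Suppose that only $r<m$ points have variance above $m$, as happens when $r$ points are added to a problem that has already been solved. Then $\bar\epsilon\le r\epsilon/m$. Moreover, the first $m-r$ of the numbers $\lambda^*,b_2,\dots,b_m$ have sum at most $A_{m-r}\le m-r$, and their reciprocals have sum at most $m$. Since $b_j+1/b_j\ge2$, it follows that $\lambda^*+1/\lambda^*\le r+2$. Hence
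$$
h(a)>\frac m{r+2}\quad\text{for every }\epsilon,
$$
whereas $h_m(\epsilon)\to1$ as $\epsilon\to\infty$.

The next theorem shows that the remaining variances cannot raise the threshold further. It applies to every list of variances that can occur, and to every entry above $h(a)$.

**Theorem 3.** *Let $d_1\ge\dots\ge d_n>0$ be the values of the variance function of some nonsingular design on some $n$-point design space in $\mathbb R^m$, and suppose that $d_\ell>h(a)$. Then there are a design space $x_1,\dots,x_n$ in $\mathbb R^m$ and a nonsingular design $\xi$ on it such that $d(\xi,x_i)=d_i$ for all $i$, and $x_\ell$ supports a $D$-optimum design.*

*Proof.* We construct points with $\|x_i\|^2=d_i$ and a design with $M(\xi)=I$. For a set $J$ of indices write $\sigma(J)=\sum_{i\in J}1/d_i$. Let $J_-=\{n-m+1,\dots,n\}$, and let $J_+$ consist of $\ell$ and the $m-1$ smallest indices other than $\ell$. If $w_i$ are the weights of the given design, the numbers $w_id_i$ lie in $[0,1]$ and sum to $m$. Therefore
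$$
1=\sum_i (w_id_i)/d_i\le\sigma(J_-).
$$

*Case 1: $\sigma(J_+)\le1$.* Choose a map $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$ that is bijective on $J_+$, maps $J_-\setminus J_+$ bijectively onto $\pi(J_+\setminus J_-)$, and avoids the value $\pi(\ell)$ outside $J_+\cup J_-$. Put $x_i=\sqrt{d_i}\,e_{\pi(i)}$, where $e_1,\dots,e_m$ is the standard basis.

The weights $1/d_i$, placed either on $J_+$ or on $J_-$, give the information matrix $I$. Their total masses satisfy $\sigma(J_+)\le1\le\sigma(J_-)$, so some convex combination is a design $\xi$ with $M(\xi)=I$.

Another point can share the axis of $x_\ell$ only if its index is in $J_-$ and $\ell\notin J_-$. Thus $x_\ell$ is a longest point on its axis. By Theorem 1, a uniform design on one longest point from each axis is $D$-optimum, which settles this case.

*Case 2: $\sigma(J_+)>1$.* Since $\sigma(\{1,\dots,m\})=F(a_1)/m\le1$, we have $\ell>m$. With $t=d_\ell/m$, our assumptions give
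$$
\lambda^*<t\le a_1,\qquad \frac1t+\sum_{j=2}^m\frac1{a_j}>m. \tag{9}
$$
For $0<\lambda\le\lambda^*$, take $L$ and the $b_j$ from (6) and put
$$
D=\operatorname{diag}(b_1,\dots,b_m),\qquad v=\big(\sqrt{b_j-a_j}\,\big)_{j=1}^m,\qquad G=D-vv^\top .
$$
Then $\|v\|^2=L-\lambda>0$, $Dv=Lv$ and $Gv=\lambda v$. The matrix $G$ commutes with $D$ and agrees with it on $v^\perp$, so it is positive definite. Its diagonal is $a$. Define
$$
z_j=\sqrt m\,G^{1/2}e_j,\qquad x_\ell=\sqrt{mt}\;v/\|v\|,
$$
so that $\|z_j\|^2=ma_j$ and $\|x_\ell\|^2=d_\ell$. Give weight $1/(mb_j)$ to $z_j$ and weight $(1-\lambda/L)/(mt)$ to $x_\ell$. The resulting information matrix is
$$
GD^{-1}+vv^\top/L=I,
$$
and the total mass is $\mu(\lambda)/m$, where
$$
\mu(\lambda)=\sum_{j=1}^m\frac1{b_j}+\frac{1-\lambda/L}t .
$$

Since $t>\lambda^*$ and $b_1=L$, we have $\mu(\lambda^*)<F(\lambda^*)=m$. On the other hand, the nonnegative numbers $q_j=1-a_j/b_j=v_j^2/L$ sum to $1-\lambda/L<1$. Hence
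$$
\sum_{j=1}^m\frac1{b_j}=\sum_{j=1}^m\frac{1-q_j}{a_j}\ge\sum_{j=2}^m\frac1{a_j},
$$
and (9) gives $\mu(\lambda)>m$ for small $\lambda$. By continuity we can fix $\lambda\in(0,\lambda^*)$ with $\mu(\lambda)=m$. The weights then form a design $\xi$ with $M(\xi)=I$.

Put $x_i=z_{m+1-i}$ for $i\le m$, and $x_i=\sqrt{d_i/d_1}\,x_1$ for $i>m$, $i\ne\ell$. We finish by the device of Harman and Pronzato (2007, Theorem 3). The uniform design $\eta$ on $z_1,\dots,z_m$ has $M(\eta)=G$. By Theorem 1 it is $D$-optimum on the list without $x_\ell$. It is not $D$-optimum on the whole list, since $d(\eta,x_\ell)=mt/\lambda>m$. So every $D$-optimum design gives positive weight to $x_\ell$. ∎

## 3 A necessary condition based on covariances

If the maximum of $d(\xi,\cdot)$ is attained at a non-isolated point of $\mathcal X$, all the $a_j$ are equal and (8) reduces to (2). To improve the test in that case too, we use the positions of the points.

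Let $S\subset\mathcal X$ be a finite set containing the support of $\xi$. For a candidate $x$, consider the information matrices of signed designs whose only negative weight is at $x$:
$$
\mathcal W(x)=\{(1+c)M(\eta)-c\,xx^\top:\ c\ge0,\ \eta\text{ a design on }S\}.
$$
This is a convex polyhedron containing $M$. Define
$$
T_S(x)=\sup\big\{\operatorname{tr}\big[(M^{-1/2}WM^{-1/2})^{1/2}\big]:\ W\in\mathcal W(x),\ W\succeq0\big\}.
$$
If $x$ supports a $D$-optimum design, then (1) and Theorem 1 give $\operatorname{tr}(M_*^{-1}W)\le(1+c)m-cm=m$ on $\mathcal W(x)$. For $V=M^{-1/2}WM^{-1/2}\succeq0$, the Cauchy–Schwarz inequality and (4) therefore give
$$
(\operatorname{tr}V^{1/2})^2\le\operatorname{tr}(H^{-1}V)\operatorname{tr}H\le m(m+\epsilon). \tag{10}
$$

A closed form arises from $W=M+c(yy^\top-xx^\top)$ with $y\in S$, which corresponds to $\eta=(\xi+c\delta_y)/(1+c)$. The matrix $M^{-1/2}(yy^\top-xx^\top)M^{-1/2}$ has eigenvalues $\alpha\ge0$, $-\beta\le0$ and $m-2$ zeros, where
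$$
\alpha-\beta=d(\xi,y)-d(\xi,x),\qquad \alpha\beta=\Delta(x,y):=d(\xi,x)d(\xi,y)-d(\xi,x,y)^2 .
$$
Suppose that $\alpha>\beta$. If $\beta=0$, then $T_S(x)=\infty$. Otherwise take $c=(\alpha-\beta)/(\alpha\beta)$. The eigenvalues of $V$ are then $\alpha/\beta$, $\beta/\alpha$ and $m-2$ ones, so
$$
T_S(x)\ge m-2+\sqrt{4+(\alpha-\beta)^2/(\alpha\beta)} .
$$
Since any $y\in\mathcal X$ can be included in $S$, we have proved the following.

**Theorem 4.** *Let $\xi\in\Xi^+$ and $\theta=\sqrt{m(m+\epsilon)}-m$. No $D$-optimum design has a support point $x$ with*
$$
T_S(x)>\sqrt{m(m+\epsilon)}. \tag{11}
$$
*In particular, $x$ can be removed if some $y\in\mathcal X$ satisfies*
$$
d(\xi,x)<d(\xi,y)-\sqrt{\theta(4+\theta)\,\Delta(x,y)}. \tag{12}
$$

By (5), $\bar\epsilon$ may be used in place of $\epsilon$ in (10), and hence in the theorem. The quantity $\Delta$ is familiar from Fedorov's (1972) exchange formula. The closest relative of (12) is the exchange condition of Harman and Rosa (2025), which also compares two points through the eigenvalues of $yy^\top-xx^\top$. That condition concerns exact designs and takes $M_*$ as known.

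Apart from the case of equality, (11) removes every point that can be removed on the basis of $\xi$, $S$ and $\epsilon$.

**Theorem 5.** *Let $\xi$ be a nonsingular design on a finite set $S\subset\mathbb R^m$, and let $m+\epsilon=\max_{y\in S}d(\xi,y)$. Suppose that $d(\xi,x)\le m+\epsilon$ and $T_S(x)<\sqrt{m(m+\epsilon)}$. Then there is a finite design space containing $S$ and $x$ on which the maximum of $d(\xi,\cdot)$ is still $m+\epsilon$, and on which $x$ supports a $D$-optimum design.*

*Proof.* Choose coordinates in which $M=I$, and write $T=T_S(x)$. The set $\{W\in\mathcal W(x):W\succeq0\}$ is closed, and it is bounded because $T<\infty$. So the supremum is attained at some $W$. This matrix is nonsingular, since otherwise $\operatorname{tr}[((1-s)W+sI)^{1/2}]$ would have right derivative $+\infty$ at $s=0$.

Put $N=(m/T)W^{-1/2}$. The first-order condition at $W$ reads
$$
\operatorname{tr}(NW')\le\operatorname{tr}(NW)=m\qquad\text{for all }W'\in\mathcal W(x).
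$$
Take $W'=(1+c)yy^\top-c\,xx^\top$ with $y\in S$. For $c=0$ we get $y^\top Ny\le m$, and for $c\to\infty$ we get $y^\top Ny\le x^\top Nx$. The latter implies $\operatorname{tr}(NW)\le x^\top Nx$. Also, $\operatorname{tr}N^{-1}=T^2/m$. Thus $N$ is positive definite and
$$
y^\top Ny\le m\le x^\top Nx\quad(y\in S),\qquad \operatorname{tr}(M^{-1}N^{-1})<m+\epsilon. \tag{13}
$$
The rest of the proof uses only these properties of $N$.

Let $R=(N^{-1}-\omega xx^\top)/(1-\omega)$, where $\omega=0$ if $x^\top Nx>m$, and $\omega>0$ is small if $x^\top Nx=m$. Then $R$ is positive definite, $\operatorname{tr}(NR)=m$ and $\operatorname{tr}R<m+\epsilon$. Hence
$$
Q=R^{1/2}[mI-(m+\epsilon)N]R^{1/2}
$$
has negative trace. Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $Q$, and consider the $2^m$ vectors $p=R^{1/2}(\pm u_1\pm\dots\pm u_m)$. The average of $pp^\top$ is $R$, and each $p$ satisfies
$$
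m\|p\|^2-(m+\epsilon)\,p^\top Np=\operatorname{tr}Q<0.
$$
The points $z=p\sqrt{m/(p^\top Np)}$ therefore have $z^\top Nz=m$ and $d(\xi,z)<m+\epsilon$. With the weights $2^{-m}p^\top Np/m$ they form a design $\zeta$ with $M(\zeta)=R$.

Let $\mathcal X$ consist of $S$, $x$ and the points $z$. The design $(1-\omega)\zeta+\omega\delta_x$ has information matrix $N^{-1}$. If $x^\top Nx=m$, it is $D$-optimum on $\mathcal X$ by Theorem 1, and it gives positive weight to $x$. Otherwise it is $D$-optimum on $\mathcal X\setminus\{x\}$ but not on $\mathcal X$, so every $D$-optimum design gives positive weight to $x$. ∎

The special case (12) already improves the order of the retained region, even with only one $y$ for each $x$. Suppose that $\mathcal X_*=\{x\in\mathcal X:d(\xi^*,x)=m\}$ is finite and that, for some $\gamma>0$,
$$
m-d(\xi^*,x)\ge\gamma\operatorname{dist}(x,\mathcal X_*)^2\qquad(x\in\mathcal X). \tag{14}
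$$
Fix a cover of $\mathcal X$ by finitely many compact subsets, called cells, each containing at most one point of $\mathcal X_*$. Any sufficiently fine cover will do. We test each $x$ by (2), and also by (12) with $y$ a maximizer of $d(\xi,\cdot)$ over a cell containing $x$.

**Theorem 6.** *Under these assumptions there are $K,\epsilon_0>0$ such that the following hold for every $\xi\in\Xi^+$ with $\epsilon\le\epsilon_0$.*

*(i) Every point retained by both tests lies within distance $K\epsilon^{1/2}$ of $\mathcal X_*$. If each point of $\mathcal X_*$ supports some $D$-optimum design, every retained point also satisfies $d(\xi,x)\ge m-K\epsilon$.*

*(ii) Let $z$ be a support point of a $D$-optimum design near which $m-d(\xi^*,x)=O(\|x-z\|^2)$ on $\mathcal X$, as at an interior point of a smoothly embedded design region. Then (2) alone retains every point of $\mathcal X$ within distance $\epsilon^{1/4}/K$ of $z$.*

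*Proof.* All implied constants depend only on $\mathcal X$ and the cells. By (4), $\sum_j(\lambda_j+\lambda_j^{-1}-2)\le\epsilon$. So $\lambda_j=1+O(\sqrt\epsilon)$ and $M^{-1}-M_*^{-1}=O(\sqrt\epsilon)$. The function $f=d(\xi,\cdot)-d(\xi^*,\cdot)$ and its Lipschitz constant on $\mathcal X$ are therefore both $O(\sqrt\epsilon)$.

The second relation in (4) implies $\sum_j\lambda_j\ge m$, so the nonnegative function $m+\epsilon-d(\xi,\cdot)$ has mean at most $\epsilon$ under $\xi^*$. Consequently
$$
d(\xi,z)\ge m-\epsilon/\xi^*(z)\qquad\text{whenever }\xi^*(z)>0. \tag{15}
$$

(i) On a cell that misses $\mathcal X_*$, the maximum of $d(\xi^*,\cdot)$ is less than $m$. For small $\epsilon$, (2) removes the whole cell.

On a cell containing $z\in\mathcal X_*$, (14) and compactness give $m-d(\xi^*,x)\ge\gamma'\|x-z\|^2$ for some $\gamma'>0$. The maximizer $y$ has $d(\xi,y)\ge d(\xi,z)$, so
$$
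\gamma'\|y-z\|^2\le m-d(\xi^*,y)\le f(y)-f(z)=O(\sqrt\epsilon\,\|y-z\|).
$$
Thus $\|y-z\|=O(\sqrt\epsilon)$.

Now let $x$ be a retained point of this cell and put $\rho=\|x-z\|$. We have $\theta\le\epsilon/2$ and $\Delta(x,y)\le d(\xi,y)\,(x-y)^\top M^{-1}(x-y)$. Since (12) fails,
$$
d(\xi,z)-d(\xi,x)\le d(\xi,y)-d(\xi,x)=O(\sqrt\epsilon\,\|x-y\|)=O(\sqrt\epsilon\,\rho+\epsilon). \tag{16}
$$
It follows that
$$
\gamma'\rho^2\le m-d(\xi^*,x)=d(\xi,z)-d(\xi,x)+f(x)-f(z)=O(\sqrt\epsilon\,\rho+\epsilon),
$$
and hence $\rho=O(\sqrt\epsilon)$. The second assertion now follows from (15) and (16).

(ii) Suppose that $m-d(\xi^*,x)\le\Gamma\|x-z\|^2$ near $z$. For $\|x-z\|\le\kappa\epsilon^{1/4}$, (15) gives
$$
d(\xi,x)=d(\xi,z)-[m-d(\xi^*,x)]+f(x)-f(z)\ge m-\Gamma\kappa^2\sqrt\epsilon-O(\epsilon^{3/4}).
$$
Since $h_m(\epsilon)=m-\sqrt{m(m-1)\epsilon}+O(\epsilon)$, it suffices to take $\Gamma\kappa^2\le1$ and $\epsilon$ small. ∎

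**Example.** Consider quadratic regression on $[-1,1]$ in the Lagrange basis,
$$
x(t)=\big(t(t-1)/2,\ 1-t^2,\ t(t+1)/2\big)^\top .
$$
The $D$-optimum design is uniform on $t=-1,0,1$. Let $\xi$ give these points the weights $(1,1+\epsilon,1)/(3+\epsilon)$. The maximum variance is $3+\epsilon$, attained at $t=\pm1$. With $d_0=d(\xi,x(0))=(3+\epsilon)/(1+\epsilon)$, direct calculation gives
$$
d_0-d(\xi,x(t))=\tfrac12d_0t^2\,[3-\epsilon-(3+\epsilon)t^2],\qquad
\Delta(x(t),x(0))=\tfrac12d_0(3+\epsilon)t^2(1+t^2).
$$
Both expressions are asymptotic to $9t^2/2$ as $t,\epsilon\to0$. Also $d_0-h_3(\epsilon)\sim\sqrt{6\epsilon}$ and $\theta(4+\theta)\sim2\epsilon$. This gives the half-width of the interval retained around $t=0$.

| Test | Leading term as $\epsilon\to0$ | Its value at $\epsilon=10^{-4}$ |
|---|---|---|
| (2) | $(8\epsilon/27)^{1/4}$ | $0.074$ |
| (12) with $y=x(0)$ | $\frac23\,\epsilon^{1/2}$ | $0.0067$ |

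No valid test based on $\xi$ and $\epsilon$ can improve the exponent $1/2$, or even the constant $2/3$. To see this, let $S=\{e_1,e_2,e_3\}$ be the support of $\xi$, and put
$$
N=3I+\tfrac94\,t\,(e_2v^\top+ve_2^\top),\qquad v=e_3-e_1.
$$
Then $y^\top Ny=3$ for $y\in S$ and for $y=x(t)$. For $t=O(\sqrt\epsilon)$ we have $\operatorname{tr}(M^{-1}N^{-1})=3+9t^2/4+O(\epsilon^2)$. So, for any $\kappa<2/3$ and small $\epsilon>0$, (13) holds whenever $|t|\le\kappa\sqrt\epsilon$. The proof of Theorem 5 then gives a design space, with the same $\xi$ and $\epsilon$, on which $x(t)$ is a support point.

Next restrict $t$ to the grid $i/q$, $|i|\le q$, with $q\ge2$. If $\epsilon\le3/q$, then $(3-\epsilon)/(3+\epsilon)>(1-1/q)^2$, so every grid point other than $-1,0,1$ has variance below $d_0$. In this case $\sum_ja_j^{-1}=3$, so $h(a)=d_0$ and (8) removes all the non-support points. The test (2) keeps $t=1/q$ until $\epsilon$ is about $27/(8q^4)$. For $q=100$, the two tests thus identify the support at $\epsilon=0.03$ and $\epsilon\approx3.4\times10^{-8}$ respectively. This design is favourable to (8), because it is already carried by the optimal support.

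Both (8) and (12) can be inserted in any algorithm that uses (2). Once the $n$ variances are known, (8) takes $O(n+m\log m)$ operations. The test (12) takes one vector $M^{-1}y$ per cell and one inner product per point. The full test (11) requires a concave maximization for each point, which can be stopped as soon as a feasible $W$ exceeds the bound. It is therefore best reserved for the points that survive the two explicit tests.
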